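# Online Utility Calibration at a Rate Independent of the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility calibration asks that the utility a user expects under a multiclass forecast agree with the utility the user receives. We study how many rounds an online forecaster needs to achieve this for a whole class of users on an arbitrary label sequence. For linear utilities, the answer stops growing with the number of classes $C$. A discounted average of past labels with random weights has error $\varepsilon$ for all linear utilities after $O(\varepsilon^{-3})$ rounds, for every $C$ and even on infinite outcome spaces. We prove a matching lower bound for $C\ge1/\varepsilon$. More generally, for best-responding users whose payoff vectors span $r$ dimensions, the optimal number of rounds for large $C$ is $r\varepsilon^{-3}$, up to at most a factor logarithmic in $r$. The forecaster knows nothing about the users' payoffs and never searches for a violated constraint.

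## 1 INTRODUCTION

A probabilistic forecast usually serves many users, each of whom reads only a small part of it. Given a distribution over a thousand diagnoses, one user adds up the probabilities of those that require surgery, while another computes an expected cost. Each needs their own number to be calibrated.

Hegazy, Jordan, and Dieuleveut (2025) formalize this as follows. Let $\mathcal Y=\{e_1,\dots,e_C\}$ with $C\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^C$. A utility is a measurable map $u:\Delta\times\mathcal Y\to[-1,1]$. Its payoff vector at a forecast $p$ is $\vec u(p)=(u(p,e_i))_{i\in[C]}$, and its predicted value is $v_u(p)=\langle p,\vec u(p)\rangle$.

**Definition 1.1 (Utility calibration errors).** For a random forecast–label pair $(P,Y)$, set
$$
\begin{aligned}
\mathrm{UC}(u)&=\sup_{I}\big|\mathbb E\big[(u(P,Y)-v_u(P))\,\mathbb 1\{v_u(P)\in I\}\big]\big|,\\
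\mathrm{MUC}(u)&=\mathbb E\big|\mathbb E[u(P,Y)\mid v_u(P)]-v_u(P)\big|,
\end{aligned}
$$
where $I$ ranges over the closed subintervals of $[-1,1]$.

The first error is that of Hegazy et al. The second is the mean calibration error of the scalar forecast $v_u(P)$, and $\mathrm{UC}\le\mathrm{MUC}$. Our main upper bound holds for MUC and our lower bounds hold for UC.

Hegazy et al. show that the error for one utility can be estimated from a sample whose size does not depend on $C$. For a class of utilities, the dependence returns. The tests associated with linear utilities have pseudo-dimension $\Omega(C)$, their uniform estimate uses $\tilde O(C/\varepsilon^2)$ samples, and their patching algorithm must repeatedly find the worst utility. We ask whether this dependence is also needed to *produce* calibrated forecasts:

> How long does it take to become utility calibrated for all users at once, when the labels are adversarial and the number of classes is unlimited?

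**Contributions and outline:** Section 2 discusses earlier work. Section 3 observes that linear, rank-based, and decision utilities all have payoff vectors that form a gradient field. We give a forecaster whose error for any such utility depends only on the dimension spanned by its payoffs (Theorem 3.5). Section 4 proves lower bounds. For linear utilities, the optimal number of rounds is $\min\{C,1/\varepsilon\}/\varepsilon^2$ up to a logarithm, and it is $\Theta(\varepsilon^{-3})$ once $C\ge1/\varepsilon$ (Corollary 4.4). All proofs are in the appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. For $z\in\Omega:=(0,\infty)^C$, let $|z|=\sum_iz_i$. For $S\subseteq[C]$ and $p\in\Delta$, let $p(S)=\sum_{i\in S}p_i$, and let $\mathbf 1_S$ be the indicator vector of $S$. Constants in $O$, $\Omega$, and $\Theta$ bounds are absolute.

## 2 RELATED WORK

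Three lines of work bear on our question: online calibration, calibration for downstream users, and the analysis of gradient methods.

First, **online calibration** of one binary event is possible in $O(\varepsilon^{-3})$ rounds (Foster and Vohra, 1998), and Dagan et al. (2025) showed that the exponent can be lowered. Full multiclass calibration is far more expensive. Following Peng (2025) and Fishelson et al. (2025), Fishelson and Mohri (2026) achieve it in $C^{O(1/\varepsilon)}$ rounds. This order is optimal in high dimensions by a result of Zou, as reported by Tang (2026). The forecaster of Fishelson and Mohri averages past outcomes with data-independent weights, as ours does. Their one-dimensional guarantee therefore applies to every linear utility and gives $\exp(O(1/\varepsilon))$ rounds. This is the best bound independent of $C$ that we can extract from earlier work. Collina et al. (2026) prove that the exponent 3 is optimal for multicalibration, using groups that our problem does not have.

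Second, **calibration for downstream users** restricts the tests. Interval tests appear in the cutoff error of Rossellini et al. (2025). Gopalan, Hu, and Rothblum (2024) study smooth calibration of all label subsets and all linear projections in the batch setting, and prove hardness results for auditing. Online methods that run exponential weights over the tests (Noarov et al., 2025) lead to $\tilde O(C/\varepsilon^2)$ rounds for linear utilities, using exponentially many tests. Proposition 4.3 records this. Proper calibration (Okoroafor, Kleinberg, and Kim, 2025) requires unbiased utility estimates for best-responding users. Its multiclass version is achieved by Rivkin, Okoroafor, and Kim (2026), in a harder setting with features, with a power of $1/\varepsilon$ that grows with $C$.

Third, a moving average is **gradient descent** on the squared loss. Its residuals telescope against constant tests (Angelopoulos, Jordan, and Tibshirani, 2025). They also telescope approximately against smooth gradient fields, a principle developed in several forms by Ahunbay (2024), Cai et al. (2025), and Soleymani, Farina, and Jaillet (2026). We use this principle. Randomly weighted observations go back to the Bayesian bootstrap (Rubin, 1981), and Dewasurendra (2026) uses Dirichlet forecasts for U-calibration. We also borrow the total-variation stability argument of Kalai and Vempala (2005) and the discounted elliptical potential of Russac, Vernade, and Cappé (2019).

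The tests in utility calibration are discontinuous, so telescoping needs noise. One noise distribution must smooth every user's test without biasing any user's estimate, at a cost independent of $C$. We show that random weights on the observed labels do this, and that the resulting rate is optimal.

## 3 ONLINE UTILITY CALIBRATION

We use the distributional protocol of Fishelson and Mohri (2026), allowing continuous laws. At round $t\in[T]$, the forecaster announces a law $\rho_t$ on $\Delta$ that depends only on $y_1,\dots,y_{t-1}$. It then observes $y_t\in\mathcal Y$.

Draw $t$ uniformly from $[T]$, draw $P\sim\rho_t$, and set $Y=y_t$. We write $\mathrm{UC}_T(u)$ and $\mathrm{MUC}_T(u)$ for the errors of this pair. For a class $\mathcal U$, let $T^*(\mathcal U,\varepsilon)$ be the smallest $T$ for which some forecaster guarantees $\sup_{u\in\mathcal U}\mathrm{UC}_T(u)\le\varepsilon$ on every label sequence. The worst utility may thus be chosen after all labels are known.

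### 3.1 Gradient Utilities

**Definition 3.1 (Gradient utility).** Let $V_u(z)=|z|\,v_u(z/|z|)$ for $z\in\Omega$. We call $u$ a *gradient utility* if $V_u$ is locally Lipschitz and $\nabla V_u(z)=\vec u(z/|z|)$ for almost every $z$. The *dimension* of $u$ is the dimension of
$$
\mathcal S_u=\operatorname{span}\big(\{\mathbf 1\}\cup\{\vec u(p):p\in\Delta\}\big).
$$
The class of all gradient utilities of dimension at most $r$ is $\mathcal U_{\mathrm{grad},r}$.

The subspace $\mathcal S_u$ varies from user to user and is unknown to the forecaster. The definition covers the following classes of Hegazy et al.

**Example 3.2 (Linear utilities and events).** The class $\mathcal U_{\mathrm{lin}}$ consists of the utilities with a constant payoff vector $a\in[-1,1]^C$. Here $V_u(z)=\langle a,z\rangle$, so $\mathcal U_{\mathrm{lin}}\subseteq\mathcal U_{\mathrm{grad},2}$. The subclass with $a=\mathbf 1_S$ for some $S\subseteq[C]$ is denoted $\mathcal U_{\mathrm{event}}$.

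**Example 3.3 (Decision utilities).** A user with a compact menu $\mathcal A\subseteq[-1,1]^C$ selects $\vec u(p)\in\arg\max_{a\in\mathcal A}\langle a,p\rangle$, breaking ties measurably. Then $V_u$ is the support function of $\mathcal A$. The selected payoff is a subgradient of this convex function, and hence its gradient almost everywhere. The class $\mathcal U_{\mathrm{dec},K}$ of users with at most $K$ actions therefore satisfies $\mathcal U_{\mathrm{lin}}\subseteq\mathcal U_{\mathrm{dec},K}\subseteq\mathcal U_{\mathrm{grad},K+1}$.

**Example 3.4 (Rank-based utilities).** If $u(p,e_i)=\theta_{\operatorname{rank}(p,i)}$, then $V_u(z)=\sum_s\theta_sz_{(s)}$, where $z_{(1)}\ge\dots\ge z_{(C)}$. This is a gradient utility of dimension at most $C$.

### 3.2 A Randomly Weighted Moving Average

Fix a memory length $A\ge1$ and put $\lambda=A/(A+1)$. Let $W_{0,1},\dots,W_{0,C},W_1,W_2,\dots$ be independent Gamma variables with shape 4 and rate 4. Each has mean $1$ and variance $1/4$. Define
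$$
Z_1=\frac AC\sum_{i=1}^CW_{0,i}\,e_i,\qquad Z_{t+1}=\lambda\,(Z_t+W_t\,y_t),\qquad P_t=\frac{Z_t}{|Z_t|}.\tag{3.1}
$$
The forecaster announces the law $\rho_t$ of $P_t$, with the past labels held fixed.

**Theorem 3.5 (A bound independent of $C$).** For every $C$, $T$, and $r$, every label sequence, and every $u\in\mathcal U_{\mathrm{grad},r}$, the forecaster (3.1) satisfies
$$
\mathrm{MUC}_T(u)\le\beta_r:=33\left(\frac AT+\sqrt{\frac rA}+\sqrt{\frac{r\log(T+1)}T}\right).\tag{3.2}
$$

With $A=T^{2/3}$, every linear utility has error $O(T^{-1/3})$. In particular, one probability vector calibrates all $2^C$ events at the rate that Foster and Vohra obtained for a single event. With $A=r(99/\varepsilon)^2$, the error is at most $\varepsilon$ at every time beyond
$$
O\big(r\varepsilon^{-3}(1+\varepsilon\log r)\big).\tag{3.3}
$$
Taking $r=C$ covers all the examples above at once.

The reason $C$ disappears is that a user sees only the projection of $Z_t$ onto $\mathcal S_u$. In that projection, most new labels are nearly linear combinations of earlier labels with small coefficients, even if the label itself has never occurred. Adding the new label is then statistically close to redrawing the old weights.

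### 3.3 Arbitrary Outcomes and Sampled Forecasts

Since (3.2) does not involve $C$, the outcome space need not be finite.

**Corollary 3.6 (Arbitrary outcome spaces).** Let $o_0$ be a fixed point of a measurable space, and let $o_1,\dots,o_T$ be any outcomes in it. Run (3.1) on measures, with $Z_1=A\delta_{o_0}$ and $y_t=\delta_{o_t}$. For every measurable function $a$ with values in $[-1,1]$, the utility $u(p,o)=a(o)$ satisfies $\mathrm{MUC}_T(u)\le\beta_2$.

Each user also obtains a guarantee when only one forecast is published per round.

**Corollary 3.7 (Sampled forecasts).** Draw $P_t$ afresh from $\rho_t$ at each round. Let $y_t$ depend arbitrarily on earlier draws, but not on the current one. Fix $u\in\mathcal U_{\mathrm{grad},r}$, divide $[-1,1]$ into $m$ equal bins, and let $\tilde v_t$ be the midpoint of the bin containing $v_u(P_t)$. Then
$$
\mathbb E\,\frac1T\sum_v\Big|\sum_{t:\,\tilde v_t=v}\big(u(P_t,y_t)-v\big)\Big|\le\beta_r+2\sqrt{\frac mT}+\frac1m .
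$$

For linear utilities, $A=T^{2/3}$ and $m=\lceil T^{1/3}\rceil$ again give $O(T^{-1/3})$. This bound holds for each fixed user. We do not claim it for a user chosen after the draws are seen.

## 4 THE OPTIMAL NUMBER OF ROUNDS

For one binary event, interval tests can be passed in $\tilde O(\varepsilon^{-2})$ rounds, and even the mean calibration error admits an exponent below 3. Neither improvement survives when there are many classes.

**Theorem 4.1 (Lower bound).** For all $C,r\ge2$ and $0<\varepsilon\le2^{-9}$,
$$
T^*(\mathcal U_{\mathrm{grad},r},\varepsilon)\ge2^{-23}\,\frac{\min\{C,\;r/\varepsilon\}}{\varepsilon^2}.
$$
The bound with $r=2$ already holds for $\mathcal U_{\mathrm{event}}$. For larger $r$, events and decision utilities suffice.

For large $C$, the adversary runs about $1/\varepsilon$ phases, each with uniformly random labels from a new block. The forecaster must follow the current block, or some event becomes biased. It must also keep its forecasts nearly balanced within each block, or some user is overconfident. It is then unable to cancel the sampling noise of any phase, and a test chosen in hindsight adds up this noise.

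The dependence on the number of actions in (3.3) is also nearly optimal at fixed accuracy.

**Proposition 4.2 (Dependence on the number of actions).** If $C\ge12K^2$ and $0<\varepsilon<1/4$, then $T^*(\mathcal U_{\mathrm{dec},K},\varepsilon)\ge K/(4\varepsilon)$.

For few classes, the standard combination of exponential weights and defensive forecasting (Vovk, Takemura, and Shafer, 2005; Noarov et al., 2025) nearly matches Theorem 4.1.

**Proposition 4.3 (Few classes).** For $0<\varepsilon\le1/2$, we have $T^*(\mathcal U_{\mathrm{lin}},\varepsilon)=O\big(C\varepsilon^{-2}\log(C/\varepsilon)\big)$.

Combining these three statements with (3.3) answers the question of the introduction.

**Corollary 4.4 (Optimal rates).** Let $0<\varepsilon\le2^{-9}$.

1. If $C\ge1/\varepsilon$, then $T^*(\mathcal U_{\mathrm{event}},\varepsilon)$ and $T^*(\mathcal U_{\mathrm{lin}},\varepsilon)$ are $\Theta(\varepsilon^{-3})$. If $C<1/\varepsilon$, both equal $C/\varepsilon^2$ up to a factor $O(\log(1/\varepsilon))$.
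2. If $2\le r\le e^{1/\varepsilon}$ and $C\ge r/\varepsilon$, then $T^*(\mathcal U_{\mathrm{grad},r},\varepsilon)=\Theta(r\varepsilon^{-3})$. For larger $r$, this holds up to a factor $O(\log r)$.
3. If $C\ge\max\{1/\varepsilon,12K^2\}$, then $T^*(\mathcal U_{\mathrm{dec},K},\varepsilon)$ is $\Omega(\varepsilon^{-3}+K/\varepsilon)$ and $O(K\varepsilon^{-3}(1+\varepsilon\log K))$.

In conclusion, when there are many classes, the cost of online utility calibration is set by the dimension of a single user's problem. Two questions remain open. One is the joint dependence on $K$ and $\varepsilon$ in item 3. The other is whether similar rates are possible when the forecaster has features and must also preserve the accuracy of a given predictor.

---

# Supplementary Materials

## Organization of the Appendix

Appendix A proves Theorem 3.5 and its corollaries. Appendix B proves the two lower bounds. Appendix C treats the case of few classes.

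## A Analysis of the Moving Average

Fix the labels and a gradient utility $u$. Since $\beta_r$ increases with $r$, we may assume $\dim\mathcal S_u=r$. Define the seminorm
$$
\|x\|_u=\sup\{\langle a,x\rangle:a\in\mathcal S_u,\ \|a\|_\infty\le1\}\le\|x\|_1 .
$$

Unrolling (3.1) gives $Z_t=\sum_kW_kx_{t,k}$, where $k$ runs over all weights used so far. The deterministic vectors $x_{t,k}$ are $\lambda^{t-1}(A/C)e_i$ for $i\in[C]$ and $\lambda^{t-s}y_s$ for $s<t$. The initial weights ensure that $Z_t\in\Omega$ and that $Z_t$ has a density.

Let $G_t=\sum_kx_{t,k}x_{t,k}^\top$. Then
$$
G_1=(A/C)^2\,\mathrm{Id},\qquad G_{t+1}=\lambda^2(G_t+y_ty_t^\top).\tag{A.1}
$$
Let $\Pi$ be an $r\times C$ matrix whose rows form a basis of $\mathcal S_u$, and put
$$
\Sigma=\frac1T\sum_{t=1}^Ty_ty_t^\top,\qquad M_t=\Pi(G_t+\Sigma)\Pi^\top,\qquad \ell_t=\sqrt{(\Pi y_t)^\top M_t^{-1}\Pi y_t}.
$$
Each $M_t$ is positive definite. The matrix $\Sigma$ involves future labels, but it appears only in the analysis.

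### A.1 Stability

**Lemma A.1.** $\displaystyle\sum_{t=1}^T\min\{1,\ell_t^2\}\le\frac{3rT}A+\frac32\,r\log(T+1).$

*Proof.* By (A.1), $M_{t+1}\succeq\lambda^2\big(M_t+\Pi y_t(\Pi y_t)^\top\big)$. Taking determinants gives
$$
\log(1+\ell_t^2)\le\log\det M_{t+1}-\log\det M_t+2r/A .
$$
Also $G_{T+1}\preceq G_1+T\Sigma$, so $M_{T+1}\preceq(T+1)M_1$. Sum over $t$ and use $\min\{1,x\}\le\frac32\log(1+x)$ for $x\ge0$. ∎

**Lemma A.2.** Let $f$ be the joint density of finitely many of the weights. For every vector $c$,
$$
\|f(\cdot-c)-f\|_{L^1}\le\sqrt8\,\|c\|_2 .
$$

*Proof.* The density of one weight is proportional to $w^3e^{-4w}\mathbb 1\{w>0\}$, which is continuously differentiable on $\mathbb R$. Its score is $3/w-4$. Since $\mathbb EW^{-1}=4/3$ and $\mathbb EW^{-2}=8/3$, the score has mean $0$ and variance $8$. By independence,
$$
\|f(\cdot-c)-f\|_{L^1}\le\|\langle c,\nabla f\rangle\|_{L^1}=\mathbb E\Big|\sum_kc_k(3/W_k-4)\Big|\le\sqrt8\,\|c\|_2 .\qquad∎
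$$

**Lemma A.3.** Let $\Phi:\mathbb R^C\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_u$. Then
$$
\delta_t:=\mathbb E\big[\Phi(Z_t+W_ty_t)-\Phi(Z_t)-\langle\nabla\Phi(Z_t),y_t\rangle\big]
$$
satisfies $|\delta_t|\le6\min\{1,\ell_t\}$.

*Proof.* The gradient of $\Phi$ exists almost everywhere and satisfies $|\langle\nabla\Phi,x\rangle|\le\|x\|_u$. Hence $|\delta_t|\le2$, and we may assume $\ell_t\le1$.

We first approximate $y_t$ by a combination of earlier vectors. Set
$$
b=\Pi^\top M_t^{-1}\Pi y_t,\qquad c_k=\langle x_{t,k},b\rangle,\qquad y'=G_tb=\sum_kc_kx_{t,k}.
$$
Then $\Pi(G_t+\Sigma)b=\Pi y_t$ and $\|c\|_2^2+b^\top\Sigma b=\ell_t^2$. For $a\in\mathcal S_u$ with $\|a\|_\infty\le1$, we have $a^\top\Sigma a\le1$, and so
$$
\langle a,y_t-y'\rangle=a^\top\Sigma b\le\sqrt{a^\top\Sigma a}\,\sqrt{b^\top\Sigma b}\le\ell_t .
$$
Thus $\|c\|_2\le\ell_t$, $\|y_t-y'\|_u\le\ell_t$, and $\|y'\|_u\le2$.

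Let $F(x)=\mathbb E\Phi(Z_t+x)$. Since $Z_t$ has a density, $F$ is continuously differentiable with $\nabla F(x)=\mathbb E\nabla\Phi(Z_t+x)$. Adding $\theta y'$ to $Z_t$ is the same as shifting the weights by $\theta c$. Apply Lemma A.2 to the function $\langle\nabla\Phi,y'\rangle$, which is bounded by 2. For $\theta\ge0$, this gives
$$
|\langle\nabla F(\theta y')-\nabla F(0),y'\rangle|\le2\sqrt8\,\theta\ell_t .
$$
Integrate over $\theta\in[0,w]$, and then replace $y'$ by $y_t$ at a cost of at most $2w\ell_t$:
$$
|F(wy_t)-F(0)-w\langle\nabla F(0),y_t\rangle|\le(\sqrt8\,w^2+2w)\,\ell_t .
$$
Finally, take $w=W_t$, which is independent of $Z_t$. The claim follows from $\mathbb EW_t=1$ and $\mathbb EW_t^2=5/4$. ∎

### A.2 Proof of Theorem 3.5

The quantity $\mathrm{MUC}_T(u)$ is the total variation norm of the signed measure $B\mapsto\mathbb E[(u(P,Y)-v_u(P))\mathbb 1\{v_u(P)\in B\}]$ on $[-1,1]$. Therefore
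$$
\mathrm{MUC}_T(u)=\sup_h\frac1T\sum_{t=1}^TE_t,\qquad E_t=\mathbb E\big[h(v_u(P_t))\langle\vec u(P_t),y_t-P_t\rangle\big],\tag{A.2}
$$
where the supremum is over continuous $h:[-1,1]\to[-1,1]$. Fix such an $h$.

**The potential.** Let $H(v)=\int_0^vh$, and define $\Phi(z)=\frac13|z|\,H(V_u(z)/|z|)$ on $\Omega$. This function is locally Lipschitz and positively homogeneous, and $|\Phi(z)|\le|z|$. Writing $p=z/|z|$ and $v=v_u(p)$, we have almost everywhere
$$
\nabla\Phi(z)=\tfrac13\big[h(v)\,\vec u(p)+(H(v)-vh(v))\,\mathbf 1\big]\in\mathcal S_u\cap[-1,1]^C .\tag{A.3}
$$
Since $\Omega$ is convex, $\Phi$ is 1-Lipschitz for $\|\cdot\|_u$. The formula $x\mapsto\inf_{z\in\Omega}\{\Phi(z)+\|x-z\|_u\}$ extends it to $\mathbb R^C$ with the same property, so Lemma A.3 applies.

**Telescoping.** Equation (A.3) gives $\langle\nabla\Phi(z),p\rangle=\Phi(p)$. Since $\langle\mathbf 1,y_t-P_t\rangle=0$ and $Z_t$ has a density,
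$$
\tfrac13E_t=\mathbb E\langle\nabla\Phi(Z_t),y_t\rangle-\mathbb E\Phi(P_t).
$$
Let $\varphi_t=\mathbb E\Phi(Z_t)$. By homogeneity, $\mathbb E\Phi(Z_t+W_ty_t)=(1+1/A)\varphi_{t+1}$ and $\Phi(Z_t)=|Z_t|\Phi(P_t)$. Substituting the definition of $\delta_t$ yields
$$
\tfrac13E_t=\Big(1+\frac1A\Big)(\varphi_{t+1}-\varphi_t)+\mathbb E\Big[\Big(\frac{|Z_t|}A-1\Big)\Phi(P_t)\Big]-\delta_t .\tag{A.4}
$$

**Summing the three terms.** By induction, $\mathbb E|Z_t|=A$, so $|\varphi_t|\le A$. The first terms in (A.4) therefore sum to at most $2(A+1)$.

Each $x_{t,k}$ is a multiple of a basis vector, so $\operatorname{Var}|Z_t|=\frac14\operatorname{tr}G_t$. By (A.1),
$$
\operatorname{tr}G_t\le\lambda^{2(t-1)}A^2+\frac{\lambda^2}{1-\lambda^2}\le\lambda^{2(t-1)}A^2+A .
$$
The second terms thus sum to at most
$$
\frac12\sum_{t=1}^T\big(\lambda^{t-1}+A^{-1/2}\big)\le\frac{A+1}2+\frac T{2\sqrt A}.
$$

For the third terms, use Lemma A.3, the Cauchy–Schwarz inequality, and Lemma A.1. Since $A\ge1$, we obtain in total
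$$
\frac1{3T}\sum_tE_t\le\frac{5A}T+\frac1{2\sqrt A}+6\sqrt{\frac{3r}A}+6\sqrt{\frac{3r\log(T+1)}{2T}} .
$$
Multiplying by 3 proves (3.2). ∎

### A.3 Proof of Corollary 3.6

Apply Theorem 3.5 with $C>T$ and $y_t=e_t$. Use the linear utility that pays $a(o_t)$ on label $t\le T$ and $a(o_0)$ on every other label, and call its payoff vector $\bar a$.

As $C\to\infty$, the law of large numbers gives $|Z_1|\to A$ and $\langle\bar a,Z_1\rangle\to A\,a(o_0)$ in probability. Each predicted value therefore converges in distribution to that of the measure-valued forecaster. For continuous $h$, the terms $E_t$ in (A.2) converge as well, so the bound passes to the limit. ∎

### A.4 Proof of Corollary 3.7

For a bin $B$, let $X_{t,B}=(u(P_t,y_t)-v_u(P_t))\mathbb 1\{v_u(P_t)\in B\}$. Let $\bar X_{t,B}$ be its conditional mean given the past and $y_t$. Theorem 3.5 holds on every label sequence, so $\sum_B|\sum_t\bar X_{t,B}|\le T\beta_r$.

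Orthogonality of martingale differences and the Cauchy–Schwarz inequality give
$$
\sum_B\mathbb E\Big|\sum_t(X_{t,B}-\bar X_{t,B})\Big|\le\sum_B\Big(4\sum_t\mathbb P\{v_u(P_t)\in B\}\Big)^{1/2}\le2\sqrt{mT}.
$$
Rounding to the midpoint costs at most $1/m$ per round. ∎

## B Lower Bounds

### B.1 Proof of Theorem 4.1

Suppose a forecaster guarantees error at most $\varepsilon$ at time $T$. Put
$$
R=\varepsilon T,\qquad d=\min\{r-1,\lfloor C/2\rfloor\},\qquad N=\min\Big\{\Big\lfloor\frac C{2d}\Big\rfloor,\Big\lfloor\frac1{4\varepsilon}\Big\rfloor\Big\}.
$$
Then $N\ge1$ and $Nd\ge\frac1{16}\min\{C,r/\varepsilon\}$. We will use events and, only when $d\ge2$, decision utilities of dimension at most $d+1$.

We may assume $C=2Nd$. To see this, never play the surplus labels and merge their forecast mass into label 1. Events and menus on the smaller label set pull back to events and menus of the same dimension.

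Index the labels by $(j,i,\sigma)\in[N]\times[d]\times\{\pm1\}$. Define the mass and the imbalance of block $j$ by
$$
x_j(p)=\sum_{i,\sigma}p_{j,i,\sigma},\qquad z_j(p)=(p_{j,i,+}-p_{j,i,-})_{i\in[d]} .
$$

**Step 1: the forecaster follows the current block.** For an event $S$, let
$$
B_t(S)=\sum_{s\le t}\int(y_s(S)-p(S))\,d\rho_s(p).
$$
We claim that $|B_t(S)|\le R$ on every prefix, by an early-stopping argument in the spirit of Qiao and Valiant (2021). If $B_t(S)>R$, continue with labels in $S$. All later summands are nonnegative, so the guarantee fails at time $T$. If $B_t(S)<-R$, continue with labels outside $S$.

In round 1, some label has mean forecast probability at most $1/2$. The claim then gives $R\ge1/2$, and hence $T\ge2N$. Split $[T]$ into consecutive nonempty phases $\mathcal T_1,\dots,\mathcal T_N$ of lengths $L_j\le2T/N$.

In phase $j$, draw the labels independently and uniformly from block $j$. For $t\in\mathcal T_j$, set
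$$
\xi_t=z_j(y_t),\qquad w_t=\int x_j(p)\,d\rho_t(p).
$$
The vector $\xi_t$ is uniform on the $2d$ signed basis vectors of $\mathbb R^d$ and independent of the past. The weight $w_t\in[0,1]$ is determined by the past.

Applying the claim to block $j$ at both ends of its phase gives $\sum_{t\in\mathcal T_j}(1-w_t)\le2R$. Consequently,
$$
\sum_{t=1}^Tw_t\ge T-2NR\ge T/2 .\tag{B.1}
$$

**Step 2: the forecasts are nearly balanced.** Let $\Xi=\sum_t\int\max_j\|z_j(p)\|_1\,d\rho_t(p)$. We show that
$$
\mathbb E\,\Xi\le4R .\tag{B.2}
$$
Fix $\omega\in\{\pm1\}^N$ and let $z^\omega=\sum_j\omega_jz_j$. Consider the total residual
$$
J_\omega=\sum_t\int\big\langle\operatorname{sign}z^\omega(p),\;z^\omega(y_t)-z^\omega(p)\big\rangle\,d\rho_t(p),
$$
where the sign is taken coordinatewise and $\operatorname{sign}0=0$.

This is the residual of a user who best responds with the menu $\{\langle b,z^\omega(\cdot)\rangle:b\in\{-1,0,1\}^d\}$. That utility has dimension at most $d+1$, so $|J_\omega|\le R$ when $d\ge2$.

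When $d=1$, we have $z^\omega(p)=2p(S)-1$ for $S=\{(j,1,\omega_j):j\in[N]\}$. Testing this event on the intervals $[1/2,1]$ and $[0,1/2]$ gives $|J_\omega|\le4R$.

In both cases $z^\omega(y_t)$ has conditional mean zero, so
$$
\mathbb E\sum_t\int\|z^\omega(p)\|_1\,d\rho_t(p)=-\mathbb EJ_\omega\le4R .
$$
By Jensen's inequality, the average of $\|z^\omega(p)\|_1$ over uniform $\omega$ is at least $\max_j\|z_j(p)\|_1$. This proves (B.2).

**Step 3: events detect the noise of all phases.** Define
$$
Q(S)=\sum_t\int p(S)\,(y_t(S)-p(S))\,d\rho_t(p).
$$
Since $p(S)=\int_0^1\mathbb 1\{p(S)\in[\theta,1]\}\,d\theta$, we have $|Q(S)|\le R$ for every event on every label sequence.

Let $S_1,\dots,S_N$ be disjoint events, and let $S'$ be the union of a uniformly random subfamily. Expanding the products gives
$$
4\,\mathbb E_{S'}Q(S')=\sum_jQ(S_j)+Q\Big(\bigcup_jS_j\Big).
$$
It follows that
$$
\Big|\sum_jQ(S_j)\Big|\le5R .\tag{B.3}
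$$

Let $D_j=\sum_{t\in\mathcal T_j}w_t\xi_t$. After seeing all labels, choose $s_j\in\{\pm1\}^d$ with $\langle s_j,D_j\rangle=\|D_j\|_1$. Put $S_j^\pm=\{(j,i,\pm s_{j,i}):i\in[d]\}$, so that
$$
p(S_j^\pm)=\tfrac12\big(x_j(p)\pm\langle s_j,z_j(p)\rangle\big).
$$
Direct expansion yields
$$
2\big[Q(S_j^+)-Q(S_j^-)\big]=\|D_j\|_1+\sum_t\int\big(x_j(y_t)-2x_j(p)\big)\langle s_j,z_j(p)\rangle\,d\rho_t(p).
$$
Sum over $j$, apply (B.3) to both families, and use $\sum_j|x_j(y_t)-2x_j(p)|\le3$. This gives $\sum_j\|D_j\|_1\le20R+3\Xi$. By (B.2),
$$
\sum_j\mathbb E\|D_j\|_1\le32R .\tag{B.4}
$$

**Step 4: the noise is large.** Let $\bar w_j=L_j^{-1}\sum_{t\in\mathcal T_j}\mathbb Ew_t$, and let $D$ be one coordinate of $D_j$. It is a martingale sum with conditionally symmetric increments, and
$$
\mathbb ED^2=\frac1d\sum_{t\in\mathcal T_j}\mathbb Ew_t^2\ge\frac{L_j}d\,\bar w_j^2 .
$$
The $(n+1)$-st increment raises the fourth moment by at most $6n/d^2+1/d$. Hence $\mathbb ED^4\le(L_j/d)(1+3L_j/d)$.

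Hölder's inequality gives $(\mathbb ED^2)^3\le(\mathbb E|D|)^2\,\mathbb ED^4$. Summing the resulting bound on $\mathbb E|D|$ over coordinates and phases, we get
$$
\sum_j\mathbb E\|D_j\|_1\ge\frac{\sum_jL_j\bar w_j^3}{\sqrt{1+6T/(Nd)}}\ge\frac{T/8}{\sqrt{1+6T/(Nd)}} .
$$
The last inequality follows from (B.1) and convexity of the cube.

Comparison with (B.4) gives $1+6T/(Nd)\ge(256\varepsilon)^{-2}$. The right side is at least 4, so
$$
T\ge2^{-19}\frac{Nd}{\varepsilon^2}\ge2^{-23}\,\frac{\min\{C,r/\varepsilon\}}{\varepsilon^2}.\qquad∎
$$

### B.2 Proof of Proposition 4.2

Suppose a forecaster guarantees error at most $\varepsilon$ at time $T$. Let $n=\min\{K,T\}$ and $\gamma=1/(2n)$. Draw $y_1,\dots,y_n$ uniformly without replacement, and repeat $y_n$ afterwards.

For $k\in[n]$, let $S_k$ be the set of labels $y_k,\dots,y_n$. Consider the menu
$$
a_k=-\mathbf 1_{S_k}+\gamma(n-k)\mathbf 1,\qquad k\in[n].
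$$
At round $t$, action $k$ has residual $\langle a_k,y_t-p\rangle=p(S_k)-\mathbb 1\{k\le t\}$. This is always at most 1, and it is nonpositive for $t>n$.

Suppose that $t\le n$ and $p(S_t)<\gamma$. Then action $t$ is strictly better than every later action, so the user chooses some $k\le t$. Optimality of $k$ gives $p(S_k)\le p(S_t)+\gamma(t-k)\le1/2$. The residual is therefore at most $-1/2$.

Given the past, $S_t$ is a uniformly random subset of the unseen labels. Hence, for $p\sim\rho_t$,
$$
\mathbb E\,p(S_t)\le\frac{n-t+1}{C-t+1}\le\frac nC .
$$
Markov's inequality gives $\mathbb P\{p(S_t)\ge\gamma\}\le2n^2/C\le1/6$. Each of the first $n$ rounds thus has expected residual at most $-\frac12\cdot\frac56+\frac16=-\frac14$.

Some label sequence therefore has total residual at most $-n/4$, so $\varepsilon T\ge n/4$. Since $\varepsilon<1/4$, this excludes $n=T$. Hence $n=K$ and $T\ge K/(4\varepsilon)$. ∎

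## C Proof of Proposition 4.3

We smooth the forecasts as in Rivkin et al. (2026). Let $U$ be uniform on $\Delta$. For $q\in\Delta$, let $\rho_q$ be the law of $(1-1/T)q+U/T$. For $a\in[-1,1]^C$ and an interval $I$, set
$$
g_{a,I}(q,y)=\int\langle a,y-p\rangle\,\mathbb 1\{\langle a,p\rangle\in I\}\,d\rho_q(p).
$$
Let $\operatorname{osc}(a)=\max_ia_i-\min_ia_i$. Then $|\langle a,y-p\rangle|\le\operatorname{osc}(a)$, so $g_{a,I}=0$ for constant $a$. Also, $g_{-a,-I}=-g_{a,I}$.

**A finite set of tests.** Suppose $a$ is not constant, and let $i$ and $j$ index a largest and a smallest entry. Given the other coordinates of $U$, the variable $\langle a,U\rangle$ is uniform on an interval of length $\operatorname{osc}(a)(U_i+U_j)$. Since $\mathbb E(U_i+U_j)^{-1}=C-1$, the density of $\langle a,p\rangle$ under $\rho_q$ is at most $CT/\operatorname{osc}(a)$.

Round the entries of $a$ and the endpoints of $I$ to multiples of $\gamma=1/(CT^2)$. The indicator changes only if $\langle a,p\rangle$ is within $2\gamma$ of an endpoint. So $g_{a,I}$ changes by at most $2\gamma+8\gamma CT\le10/T$. There are at most $(2CT^2+1)^{C+2}$ rounded tests.

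**The forecaster.** Run exponential weights on the rounded tests, with gains $g_{a,I}(q_t,y_t)\in[-2,2]$. Given the current weights $\pi_t$, define
$$
\Psi_t(q)=\sum_{(a,I):\,\operatorname{osc}(a)>0}\pi_t(a,I)\,\rho_q\{p:\langle a,p\rangle\in I\}\,a .
$$
This map is continuous by the density bound. By Brouwer's theorem, the Euclidean projection of $q+\Psi_t(q)$ onto $\Delta$ has a fixed point $q_t$. It satisfies $\langle\Psi_t(q_t),y-q_t\rangle\le0$ for every label $y$.

Announce $\rho_{q_t}$. Since $\|p-q_t\|_1\le2/T$ on its support, the $\pi_t$-weighted gain is at most $2/T$. The regret of exponential weights is $O(\sqrt{TC\log(CT)})$, and therefore
$$
\sup_{u\in\mathcal U_{\mathrm{lin}}}\mathrm{UC}_T(u)=O\Big(\sqrt{C\log(CT)/T}\Big).
$$
This is at most $\varepsilon$ for some $T=O(C\varepsilon^{-2}\log(C/\varepsilon))$. ∎
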